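# Maximin Effects with Covariate-Dependent Mixing: Removing Instability by Enlarging the Target Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximin effect of several regression studies is the linear model with the best worst-case reward over mixtures of their conditional outcome distributions. The usual definition takes the mixing weights to be constant in the covariates. Under covariate shift, this can exclude even the pooled study population. We ask what happens when the weights may vary with the covariates, up to an odds ratio $\Lambda$. The larger class turns out to give an easier statistical problem. At $\Lambda=1$, the maximin effect is only Hölder-$1/2$ in the source regression vectors. For every $\Lambda>1$ and continuous target covariates, it is Lipschitz, however close or collinear the sources are. For finitely many $s$-sparse regressions and Gaussian target covariates, the minimax estimation error and confidence interval length are of order
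$$\sqrt{\frac{s\log p}{n}}+\frac{1}{(\Lambda-1)\sqrt n+n^{1/4}}.$$
With unrestricted weights, the boundary effect also disappears. If the sources are separated and the effect is bounded away from zero, a Wald interval of parametric length is asymptotically exact, even when the sources are linearly dependent.

## 1 Introduction

### 1.1 Problem formulation

Suppose that $L\ge2$ independent studies each provide $n$ i.i.d. observations from
$$Y^{(l)}=[X^{(l)}]^\top b_l+\epsilon^{(l)},\qquad \mathbf E(\epsilon^{(l)}\mid X^{(l)})=0,\qquad 1\le l\le L, \tag{1}$$
with bounded conditional error variances. Write $B=(b_1,\dots,b_L)\in\mathbb R^{p\times L}$. From the target population we observe only $N$ independent covariate vectors. They have distribution $\mathbb Q_X$ and second moment matrix $\Sigma\succ0$.

Extending Meinshausen and Bühlmann (2015), Guo (2020) defined the covariate-shift maximin effect $\beta^*$. It maximizes the smallest value of the reward $\mathbf E[Y^2-(Y-X^\top\beta)^2]$ over the populations
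$$X\sim\mathbb Q_X,\qquad Y\mid X\sim\sum_{l=1}^L q_l\,\mathbb P^{(l)}_{Y|X}, \tag{2}$$
where $q$ ranges over the simplex $\Delta^L$. Guo identified two obstacles to inference. *Instability* arises when the sources are similar, and *non-regularity* arises when an optimal weight is near zero. He proposed a sampling interval whose length bound is of order $1/(\lambda_{\min}(\Gamma)\sqrt n)$, where $\Gamma=B^\top\Sigma B$.

The weights in (2) do not depend on $X$. Yet when populations with different covariate distributions are mixed, the covariates of an individual are informative about which population the individual came from.

For example, let $b_1=(1,1)^\top$ and $b_2=(1,-1)^\top$. Let the covariates be $N(0,I_2)$ conditioned on $x_1x_2<0$ in the first study, and on $x_1x_2>0$ in the second. The pooled population has $N(0,I_2)$ covariates. For this covariate distribution, $\beta^*=(1,0)^\top$, with guaranteed reward $1$. Its actual reward in the pooled population is $1-4/\pi<0$.

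This raises the question studied here. *What is the maximin effect when the weights may depend on the covariates, and how hard is it to learn?* A finite-dimensional adversary is replaced by an infinite-dimensional one, so one might expect inference to become harder.

### 1.2 Our results and contribution

We let the weights vary with $X$ within an odds ratio $\Lambda\in[1,\infty]$ of an arbitrary baseline. The resulting effect $\beta_\Lambda$ equals $\beta^*$ at $\Lambda=1$. There are three main results.

1. **Any $\Lambda>1$ removes the instability.** The map $B\mapsto\beta_\Lambda$ is globally Lipschitz, provided $\mathbb Q_X$ is not carried by $L$ hyperplanes (Theorem 1). No condition is placed on $B$. For $L=2$ and finite $\Lambda$, the hyperplane condition is necessary. For $\Lambda=\infty$, it is not needed.

2. **The transition is determined up to constants.** Theorem 3 gives the minimax rate stated in the abstract. The rate is $n^{-1/4}$ while $\Lambda-1\lesssim n^{-1/4}$. It reaches the $\ell_2$ rate of a single sparse regression once $\Lambda-1\gtrsim(s\log p)^{-1/2}$.

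3. **Unrestricted weights remove the boundary effect.** For Gaussian target covariates, separated sources and $\beta_\infty$ bounded away from zero, a debiased estimator of $w^\top\beta_\infty$ is asymptotically normal (Theorem 4). It needs no sampling and no condition on $\lambda_{\min}(\Gamma)$.

These gains concern $\beta_\Lambda$, whose reward guarantee covers (2) and further populations. Theorem 3 shows that the faster uniform rate is unattainable for $\beta^*$ itself.

The main difficulty lies in Theorem 1 for finite $\Lambda$. The baseline weights remain unstable, and the sources may cluster at many different scales. We decompose the change in the weights by a greedy matching and use a separate optimality condition at each scale.

### 1.3 Related works

Rothenhäusler et al. (2016) proved asymptotic normality of the magging estimator of Bühlmann and Meinshausen (2016) in regular low-dimensional settings. Guo (2020) treated non-regular settings. He also introduced a ridge-type effect, which gains stability by adding noise to the target covariates. Constant weights are retained in the nonlinear extension of Wang et al. (2023), the regret formulation of Zhang et al. (2024), and the classification model of Guo et al. (2025). The last paper obtains a general bound of order $n^{-1/4}$ before refining it, and again uses perturbations for inference. That exponent reflects the classical square-root sensitivity of a projection to the convex set, and it is not a contribution of this paper.

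The closest formulation is that of Zhan et al. (2024), who observe that mixing joint distributions produces covariate-dependent weights. They estimate one such weight function and add the resulting model to the sources. Their adversary still chooses constant weights, so their estimand is again the minimum-norm point of a polytope. In Mansour et al. (2008), covariate-dependent weights are chosen by the learner. We know of no earlier stability or minimax theory for maximin effects in which the adversary chooses the weight function.

Our odds constraint is borrowed from sensitivity analysis (Rosenbaum, 1987; Tan, 2006) and is the event-wise form of the constant odds-ratio model of Walley (1991). Lemma 1 is the standard greedy formula for a submodular capacity (Shapley, 1971). Obtaining Lipschitz selections by averaging support points is the idea behind the Steiner point (Schneider, 2014). The sparse prior in our lower bound follows Ingster et al. (2010) and Cai and Guo (2017).

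**Notations.** Unless stated otherwise, $X\sim\mathbb Q_X$. We write $\langle a,b\rangle=a^\top\Sigma b$ and $\|a\|^2=\langle a,a\rangle$, while $\|\cdot\|_2$ is the Euclidean norm. For $\nu\in\mathbb R^L$ and $S\subset[L]$, let $\nu(S)=\sum_{l\in S}\nu_l$. The $e_j$ are coordinate vectors, $\lambda=\Lambda-1$, and $c,C$ are positive constants that may change between occurrences.

## 2 Covariate-Dependent Mixing: Robustness and Identification

### 2.1 The class of target populations

For $1\le\Lambda<\infty$ and $q\in\Delta^L$, define
$$g(t)=\frac{\Lambda t}{1+\lambda t},\qquad \mathcal P_\Lambda(q)=\{r\in\Delta^L:\ r(S)\le g(q(S))\text{ for all }S\subset[L]\}.$$
The probability $g(t)$ has $\Lambda$ times the odds of $t$. Thus $r\in\mathcal P_\Lambda(q)$ means that the odds of every group of sources under $r$ are within a factor $\Lambda$ of its odds under $q$. Set $\mathcal P_\infty(q)=\Delta^L$.

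Let $\mathcal C_\Lambda$ consist of the populations
$$X\sim\mathbb Q_X,\qquad Y\mid X\sim\sum_l r_l(X)\,\mathbb P^{(l)}_{Y|X},$$
where $r$ is a measurable function with values in $\mathcal P_\Lambda(q)$ for some baseline $q\in\Delta^L$. Define
$$R_\Lambda(\beta)=\inf_{\mathbb T\in\mathcal C_\Lambda}\mathbf E_{\mathbb T}[Y^2-(Y-X^\top\beta)^2],\qquad \beta_\Lambda=\arg\max_\beta R_\Lambda(\beta).$$
We write $\beta_\Lambda(B)$ or $\beta_\Lambda(B;\mathbb Q_X)$ to show the dependence on the inputs, and $\beta_\Lambda(B;\Sigma)$ when $\mathbb Q_X=N(0,\Sigma)$.

The class $\mathcal C_1$ is (2). If the source covariates have densities $p_l$, the mixture of source populations with proportions $q$ has weights $r_l(x)\propto q_lp_l(x)$. These are always allowed in $\mathcal C_\infty$. They are allowed in $\mathcal C_\Lambda$ whenever $p_l\le\Lambda p_k$ for all $l,k$.

### 2.2 Identification and interpretation of $\beta_\Lambda$

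For $v\in\mathbb R^L$, put
$$m_q(v)=\min_{r\in\mathcal P_\Lambda(q)}r^\top v,\qquad M_q(v)=-m_q(-v),\qquad \Psi_{B,\beta}(q)=\mathbf E\,m_q\big((X^\top\beta)B^\top X\big).$$
Let $K_\Lambda(B)=\{\Sigma^{-1}\mathbf E_{\mathbb T}[XY]:\mathbb T\in\mathcal C_\Lambda\}$ be the set of least squares coefficients in the class.

**Proposition 1.** *The set $K_\Lambda(B)$ is compact and convex, and $\beta_\Lambda$ is its unique point of minimum norm $\|\cdot\|$. Moreover,*
$$R_\Lambda(\beta)=2\min_{q\in\Delta^L}\Psi_{B,\beta}(q)-\|\beta\|^2,\qquad R_\Lambda(\beta_\Lambda)=\|\beta_\Lambda\|^2. \tag{3}$$
*If $\Lambda<\infty$ and $D_B^2=\mathbf E(\max_lX^\top b_l-\min_lX^\top b_l)^2$, then*
$$\|\beta_\Lambda-\beta^*\|^2\le\|\beta^*\|^2-\|\beta_\Lambda\|^2\le\tfrac12\lambda D_B\|\beta^*\|. \tag{4}$$

The middle term of (4) is the reduction in guaranteed reward. It tends to zero as $\Lambda\downarrow1$.

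**Proposition 2.** *If $\mathbb Q_X=N(0,\Sigma)$, then $\beta_\Lambda=\varsigma\sum_l\gamma_lb_l$ for some $\varsigma\in[0,1]$ and $\gamma\in\Delta^L$.*

For Gaussian targets, $\beta_\Lambda$ therefore still summarizes stable associations. It is sparse when the sources are sparse, and it never reverses a sign on which they agree.

## 3 Stability of the Enlarged Maximin Effect

Define
$$\kappa=\inf_{\|v_1\|=\dots=\|v_L\|=1}\ \mathbf E\min_{j\le L}(X^\top v_j)^2\le1.$$
By compactness, $\kappa>0$ exactly when $\mathbb Q_X$ is not carried by $L$ hyperplanes through the origin. If $\mathbf P(|X^\top v|\le t)\le Dt$ for all $t>0$ and $\|v\|=1$, a union bound gives $\kappa\ge1/(8L^2D^2)$. In particular, centered Gaussian covariates have $\kappa\ge c/L^2$ in every dimension.

**Theorem 1.** *Let $B,B'$ be arbitrary, $\beta=\beta_\Lambda(B)$ and $\beta'=\beta_\Lambda(B')$. Put*
$$\delta=\max_l\|b'_l-b_l\|,\qquad \tau=\max_l\frac{|\langle b'_l-b_l,\beta\rangle|}{\|\beta\|}\le\delta,$$
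*with $\tau=0$ if $\beta=0$.*

*(a) If $\Lambda=\infty$, then for every $\mathbb Q_X$,*
$$\|\beta'-\beta\|\le\Big(\mathbf E\max_l|X^\top(b'_l-b_l)|^2\Big)^{1/2}\le\sqrt L\,\delta.$$

*(b) If $1\le\Lambda<\infty$ and $\kappa>0$, then with $A=(1+\Lambda^3L^2/\kappa)^{L-1}$,*
$$\|\beta'-\beta\|\le2LA\left[\delta+\min\Big\{\frac{\tau}{\Lambda-1},\ \sqrt{\tau\|\beta\|}\Big\}\right].$$
*The first entry of the minimum is omitted when $\Lambda=1$.*

The constants involve neither $\Gamma$ nor the distances between sources. Only the component of the perturbation along $\beta$ is amplified as $\Lambda\downarrow1$. This is what allows sharp rates in high dimensions.

**Proposition 3.** *Let $L=2$ and $p\ge2$. The map $B\mapsto\beta_\Lambda(B)$ is Lipschitz if and only if either $\Lambda=\infty$, or $\Lambda>1$ and $\kappa>0$. Otherwise its Hölder exponent on bounded sets is at most $1/2$.*

Covariates with values $\pm1$ have $\kappa=0$, since $(X_1+X_2)(X_1-X_2)=0$. For such covariates, one needs $\Lambda=\infty$.

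**Remark 1 (Not every enlargement works).** Consider instead the weights $(1-\varepsilon)q+\varepsilon r(x)$, with $r$ unrestricted and $\varepsilon<1$. Take $X\sim N(0,I)$ and two sources $\bar b\pm d$. The worst-case reward is
$$2\langle\bar b,\beta\rangle-2(1-\varepsilon)|\langle d,\beta\rangle|-2\varepsilon\mathbf E|(X^\top d)(X^\top\beta)|-\|\beta\|^2.$$
Suppose $|\langle\bar b,d\rangle|\le(1-\varepsilon)\|d\|^2$. Then $\beta^*$ is the component of $\bar b$ orthogonal to $d$. The reward is at most $2\langle\beta^*,\beta\rangle-(4\varepsilon/\pi)\|d\|\|\beta\|-\|\beta\|^2$, with equality for $\beta\perp d$. So its maximizer is $(1-2\varepsilon\|d\|/(\pi\|\beta^*\|))_+\beta^*$. With $\bar b=e_1$, changing $d$ from $te_2$ to $te_2+(1-\varepsilon)t^2e_1$ moves this maximizer by order $t$. The instability therefore persists for every $\varepsilon<1$.

## 4 Estimation and Inference Methods

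### 4.1 General target covariates

Given an estimator $\widehat B$, use $\beta_\Lambda(\widehat B;\widehat{\mathbb Q}_X)$, where $\widehat{\mathbb Q}_X$ is the empirical distribution of the target covariates. By (3) and Lemma 1, this solves a convex–concave saddle point problem. Evaluating its objective requires sorting $L$ numbers for each target observation.

### 4.2 Gaussian target covariates in high dimensions

Let $\widehat\Sigma$ be the target sample second moment matrix, and split each source sample in half. Compute Lasso estimators $\widehat b_l$ from the first halves.

For a loading $a$, let $T_l(a)$ be the debiased estimator of $a^\top b_l$ of Cai et al. (2021), computed from the second half in the form given in Guo (2020, Section 4.1). It adds a weighted sum of residuals to a Lasso plug-in estimate. Denote the vector of residual weights by $\xi_l(a)$, and the Lasso residual variance by $\widehat\sigma_l^2$.

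**Point estimation.** Choose a $\widehat\Sigma$-orthonormal basis $v_1,\dots,v_k$ of $\mathcal V=\operatorname{span}(\widehat b_1,\dots,\widehat b_L)$. Set
$$\widetilde b_l=\sum_{j=1}^kT_l(\widehat\Sigma v_j)\,v_j,\qquad \widehat\beta_\Lambda=\beta_\Lambda(\widetilde B;\widehat\Sigma). \tag{5}$$
By Proposition 2, the final optimization takes place in at most $L$ dimensions.

**Wald interval for $\Lambda=\infty$.** For $w\ne0$, let $a_l$ be the gradient of $w^\top\beta_\infty(\,\cdot\,;\widehat\Sigma)$ with respect to the $l$-th column, evaluated at $\widehat B$. Set
$$\mathrm{CI}_\alpha=\sum_lT_l(a_l)\ \pm\ z_{\alpha/2}\Big(\sum_l\widehat\sigma_l^2\|\xi_l(a_l)\|_2^2\Big)^{1/2}, \tag{6}$$
where $z_{\alpha/2}$ is the upper normal quantile. If the gradient does not exist, report $\mathbb R$.

## 5 Theoretical Justification

We use the following conditions.

**(A1)** $L$ is fixed and $\max_l\|b_l\|_2\le C_0$. All source and target covariate vectors have sub-Gaussian norm at most $C_0$, and second moment matrices with eigenvalues in $[c_0,C_0]$. Given the covariates, the errors have sub-Gaussian norm at most $C_0$ and constant variance $\sigma_l^2\ge c_0$. The constants allow standard normal covariates and errors, and $C_0\ge2$.

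**(A2)** $\mathbb Q_X=N(0,\Sigma)$ and $\max_l\|b_l\|_0\le s$. Also $n,p\to\infty$, $s\log p\ll\sqrt n$, and $N\ge C\max\{n,p\}$ for a sufficiently large constant $C$.

The upper bounds below hold along every sequence of parameters satisfying the stated conditions, and hence uniformly.

**Theorem 2.** *Assume (A1) and $p/N\to0$. Let $\Lambda=\infty$, or let $\Lambda\in(1,\infty)$ be fixed and $\kappa\ge c$. For any estimator $\widehat B$,*
$$\|\beta_\Lambda(\widehat B;\widehat{\mathbb Q}_X)-\beta_\Lambda\|_2\le C\max_l\|\widehat b_l-b_l\|_2+O_P\big(\sqrt{p/N}\big).$$

For fixed $p$, least squares thus gives error $O_P(n^{-1/2}+N^{-1/2})$ uniformly over bounded source configurations. We next determine the dependence on $\Lambda$. Define
$$\rho_n=\sqrt{\frac{s\log p}{n}}+\frac1{(\Lambda-1)\sqrt n+n^{1/4}}.$$

**Theorem 3.** *Assume (A1) and (A2). Let $\Lambda=\infty$, or let $\Lambda=\Lambda_n\in[1,\bar\Lambda]$ for a constant $\bar\Lambda$.*

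*(a) The estimator (5) satisfies $\|\widehat\beta_\Lambda-\beta_\Lambda\|_2=O_P(\rho_n)$.*

*(b) Suppose also that $s\ge3$ and $p\ge s^3$. For every $\varepsilon>0$, there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{T}\ \sup\ \mathbf P\big(|T-[\beta_\Lambda]_1|\ge c\rho_n\big)\ge\tfrac12-\varepsilon.$$
*The infimum is over all estimators, and the supremum is over parameters satisfying (A1) and (A2). Every interval for $[\beta_\Lambda]_1$ with uniform asymptotic coverage $1-\alpha$ has, along some parameter sequence, length at least $c\rho_n$ with probability at least $1-2\alpha-\varepsilon-o(1)$.*

By (a), the interval $[\widehat\beta_\Lambda]_1\pm C_\alpha\rho_n$ attains the length in (b). This interval requires knowledge of $s$. Under (A2), the first term of $\rho_n$ is $o(n^{-1/4})$, so every fixed $\Lambda>1$ strictly improves on $\Lambda=1$.

The least favorable parameters in (b) have nearly coincident sources. Away from such parameters, ordinary normal inference is available for $\beta_\infty$.

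**Theorem 4.** *Assume (A1), (A2) and $N/n\to\infty$. Suppose that $\min_{l\ne k}\|b_l-b_k\|_2\ge c$ and $\|\beta_\infty\|_2\ge c$. Then the interval (6) satisfies*
$$\mathbf P(w^\top\beta_\infty\in\mathrm{CI}_\alpha)\to1-\alpha.$$
*With probability tending to one, its length is of order $\|w\|_2/\sqrt n$.*

Theorem 4 allows singular $\Gamma$. It also covers $b_1=e_1$, $b_2=e_1+e_2$ and $\Sigma=I$, where $\beta^*$ is not differentiable because a weight is on the boundary. Individual coordinates of $\beta_\infty$ may vanish, so (6) provides significance tests.

## 6 Conclusion and Discussions

The instability of the maximin effect depends on the assumption that the mixing weights are exactly constant. For continuous covariates, any fixed odds-ratio relaxation of that assumption gives a Lipschitz estimand and protects against more target populations. The price is the reduction in guaranteed reward bounded in (4).

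Some questions remain open. For finite $\Lambda$, the constant in Theorem 1 grows rapidly with $L$, and we do not know whether polynomial growth is possible. Theorems 3 and 4 use Gaussian target covariates, and normality is proved only for $\Lambda=\infty$. We have not studied finite-sample performance.

## Supplement

Section A proves the propositions. Section B proves Theorems 1 and 2. Sections C and D prove Theorems 3 and 4.

### A Proofs of Propositions 1, 2 and 3

For finite $\Lambda$, let $h(t)=g(t)-t=\lambda t(1-t)/(1+\lambda t)$. On $[0,1]$,
$$0\le h\le\lambda/4,\qquad |h'|\le\lambda,\qquad 2\lambda/\Lambda^2\le-h''\le2\lambda\Lambda. \tag{7}$$
For $\nu,v\in\mathbb R^L$, write $F^v_\nu(t)=\sum_l\nu_l\mathbf 1\{v_l\le t\}$.

**Lemma 1.** *For every $\Lambda$, the functions $m_q$ and $M_q$ are 1-Lipschitz in the maximum norm. For finite $\Lambda$,*
$$m_q(v)=q^\top v-\int h(F^v_q(t))\,dt. \tag{8}$$
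*If $\Lambda<\infty$ and $q'-q=\sum_j\pi_j(e_{k_j}-e_{l_j})$ with $\pi_j\ge0$, then*
$$|m_{q'}(v)-m_q(v)|\le\Lambda\sum_j\pi_j|v_{k_j}-v_{l_j}|,$$
*and the same bound holds for $M$.*

*Proof.* The first claim holds because $\mathcal P_\Lambda(q)\subset\Delta^L$. For $r\in\mathcal P_\Lambda(q)$,
$$(r-q)^\top v=-\int(F^v_r-F^v_q)\ge-\int h(F^v_q).$$
To attain equality, order the indices so that $v_1\le\dots\le v_L$ and take
$$r_l=g(q_1+\dots+q_l)-g(q_1+\dots+q_{l-1}).$$
Then $r(S)$ is the integral of the nonincreasing function $g'$ over a subset of $[0,1]$ of measure $q(S)$. Hence $r(S)\le g(q(S))$, which proves (8). Finally, $m_q(v)-m_{q'}(v)=\int[g(F^v_{q'})-g(F^v_q)]$ and $0\le g'\le\Lambda$. ∎

**Proof of Proposition 1.** The set $\mathcal P_\Lambda(q)$ is a polytope, so vertices minimizing and maximizing $r^\top B^\top x$ can be chosen measurably in $x$. The conditional means available with baseline $q$ are therefore exactly
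$$f_{q,B,\theta}(x)=(1-\theta(x))\,m_q(B^\top x)+\theta(x)\,M_q(B^\top x),$$
with measurable $\theta:\mathbb R^p\to[0,1]$. Put $z(f)=\Sigma^{-1}\mathbf E[Xf(X)]$. Since $X^\top z(f)$ is an orthogonal projection of $f$, we have $\|z(f)\|\le\|f\|_{L^2}$. The reward of $\beta$ under $f$ is $2\langle z(f),\beta\rangle-\|\beta\|^2$.

Concavity of $g$ makes $\{(q,r):r\in\mathcal P_\Lambda(q)\}$ convex, so $K=K_\Lambda(B)$ is convex. For fixed $q$, the functions $f_{q,B,\theta}$ form a closed, bounded, convex subset of $L^2(\mathbb Q_X)$. This subset is weakly compact, so its image under $z$ is compact. By Lemma 1, the image varies continuously with $q$ in Hausdorff distance. Hence $K$ is compact.

Call $\theta$ *adverse to $u$* if it equals $0$ on $\{x^\top u>0\}$ and $1$ on $\{x^\top u<0\}$. Pointwise minimization gives
$$\langle z(f_{q,B,\theta}),u\rangle\ge\Psi_{B,u}(q). \tag{9}$$
Equality holds exactly when $\theta$ can be taken adverse to $u$ without changing $f_{q,B,\theta}$ almost surely. This proves the formula for $R_\Lambda(\beta)$.

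The minimum-norm point $z_0$ of $K$ satisfies $\langle z-z_0,z_0\rangle\ge0$ for all $z\in K$. Thus $R_\Lambda(z_0)=\|z_0\|^2$, while $R_\Lambda(\beta)\le\|z_0\|^2-\|\beta-z_0\|^2$ for all $\beta$. So $\beta_\Lambda=z_0$.

Taking $z=\beta^*\in K$ gives the first inequality in (4). By (7), (8) and Cauchy–Schwarz,
$$\|\beta_\Lambda\|^2\ge R_\Lambda(\beta^*)\ge\|\beta^*\|^2-\tfrac12\lambda D_B\|\beta^*\|,$$
which is the second. ∎

We record a consequence. Write $\beta_\Lambda=z(f_{q,B,\theta})$, and suppose it is nonzero. It minimizes $\langle\cdot,u\rangle$ over $K$ for $u=\beta_\Lambda/\|\beta_\Lambda\|$. By (9),
$$q\text{ minimizes }\Psi_{B,u},\text{ and }\theta\text{ may be taken adverse to }u. \tag{10}$$

**Proof of Proposition 2.** A linear change of coordinates reduces the claim to $\Sigma=I$. We may assume $\beta_\Lambda\ne0$. Take $q,u$ as in (10), and let $\varphi(x)=m_q(B^\top x)$. This function is concave and piecewise linear, with $\varphi(0)=0$. Almost everywhere, $\nabla\varphi(x)=Br(x)$ for some $r(x)\in\mathcal P_\Lambda(q)$.

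Symmetry of $X$ and Gaussian integration by parts on a half-space give
$$\beta_\Lambda=2\mathbf E[X\varphi(X)\mathbf 1\{X^\top u>0\}]=B\gamma-\psi u,$$
where
$$\gamma=\mathbf E[r(X)\mid X^\top u>0]\in\mathcal P_\Lambda(q),\qquad \psi=-\sqrt{2/\pi}\;\mathbf E\varphi(X-uu^\top X).$$
Jensen's inequality gives $\psi\ge0$. Take $\varsigma=\|\beta_\Lambda\|/(\|\beta_\Lambda\|+\psi)$. ∎

**Lemma 2.** *Let $\Lambda<\infty$, and suppose the columns of $B$ take the two values $b$ and $b+d$. Put $Z=(X^\top d)(X^\top b)$. If $\mathbf EZ_+\ge\Lambda^2\mathbf EZ_-$, then $\beta_\Lambda=b$. This condition holds whenever*
$$\langle d,b\rangle\ge\vartheta\|d\|\|b\|,\qquad \vartheta=\frac{\Lambda^2-1}{\Lambda^2+1}\le\lambda.$$

*Proof.* If the columns equal to $b+d$ have baseline mass $t$, their mass $r(x)$ lies in $[t/\Lambda,\Lambda t]$. The corresponding $z\in K_\Lambda(B)$ satisfies
$$\langle z-b,b\rangle=\mathbf E[r(X)Z]\ge t(\mathbf EZ_+/\Lambda-\Lambda\mathbf EZ_-)\ge0.$$
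So $b$ is the minimum-norm point. The condition is equivalent to $\mathbf EZ\ge\vartheta\mathbf E|Z|$, and $\mathbf E|Z|\le\|d\|\|b\|$. ∎

**Proof of Proposition 3.** Sufficiency follows from Theorem 1. For necessity, let $\Lambda<\infty$. If $\kappa=0$, choose unit vectors $u,v$ with $(X^\top u)(X^\top v)=0$ almost surely. They are then orthonormal. If $\Lambda=1$, choose any orthonormal pair.

For $0<a\le1/2$, set $t=\sqrt{a(1-a)}/\Lambda$, $b_2=u$ and $b_1^\pm=(1\pm a)u+tv$. Apply Lemma 2 with $b=b_2$ for $B^+$, and with $b=b_1^-$ for $B^-$. When $\kappa=0$, the respective variables $Z$ are
$$a(X^\top u)^2\qquad\text{and}\qquad a(1-a)(X^\top u)^2-t^2(X^\top v)^2,$$
and both satisfy the condition. When $\Lambda=1$, their expectations are $a$ and $0$, which suffices. Thus $\beta_\Lambda(B^+)=u$ and $\beta_\Lambda(B^-)=b_1^-$. A perturbation of size $2a$ moves the effect by at least $t\asymp\sqrt a$. ∎

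### B Proofs of Theorems 1 and 2

Let $\Lambda<\infty$, fix $\|u\|=1$, and put $V=(X^\top u)B^\top X$. Abbreviate $F_\nu=F_\nu^V$ and $\Psi=\Psi_{B,u}$. For a nonempty proper subset $S\subset[L]$, let $\ell_S$ be the expected length of the set of $t$ for which $\{l:V_l\le t\}=S$. By (8),
$$\Psi(q)=\langle Bq,u\rangle-\sum_Sh(q(S))\,\ell_S. \tag{11}$$
Its derivative in a direction $\mu$ with $\sum_l\mu_l=0$ is
$$D\Psi(q)[\mu]=\langle B\mu,u\rangle-\sum_Sh'(q(S))\mu(S)\ell_S=\langle B\mu,u\rangle-\mathbf E\int h'(F_q)F_\mu. \tag{12}$$

The next lemma is the central step. It shows that a perturbation can move much weight only between sources that are close together.

**Lemma 3.** *Let $1<\Lambda<\infty$ and $\kappa>0$. Let $\widetilde\Psi$ be differentiable on $\Delta^L$, with*
$$|D\widetilde\Psi(q)[\mu]-D\Psi(q)[\mu]|\le\eta\|\mu\|_1$$
*for all $q$ and all $\mu$ summing to zero. If $q$ minimizes $\Psi$ and $q'$ minimizes $\widetilde\Psi$, there is a decomposition*
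$$q'-q=\sum_{j=1}^J\pi_j(e_{k_j}-e_{l_j}),\quad\pi_j>0,\qquad\text{with}\qquad \sum_{j=1}^J\pi_j\|b_{k_j}-b_{l_j}\|\le\frac{A\eta}{\lambda\Lambda}.$$

*Proof.* **Step 1: greedy matching.** Start with $\mu^1=q'-q$. If $\mu^j\ne0$, choose indices with $\mu^j_{k_j}>0>\mu^j_{l_j}$ that minimize $d_j=\|b_{k_j}-b_{l_j}\|$. Set
$$\pi_j=\min\{\mu^j_{k_j},-\mu^j_{l_j}\},\qquad \mu^{j+1}=\mu^j-\pi_j(e_{k_j}-e_{l_j}).$$
Each step sets a coordinate to zero, and the last step sets two. So the process ends after $J\le L-1$ steps. Put $W_j=\sum_{i\le j}\pi_id_i$ and $W_0=0$.

Fix $j$ and write $\mu=\mu^j$. Sources carrying opposite signs in $\mu$ are at least $d_j$ apart. Both $q+\mu$ and $q'-\mu$ lie coordinatewise between $q$ and $q'$, so they belong to $\Delta^L$.

**Step 2: curvature at scale $d_j$.** We claim that
$$\mathbf E\int F_\mu^2\ge\frac{\kappa d_j\|\mu\|_1^2}{2L^2}. \tag{13}$$
We may assume $d_j>0$. Choose $l$ with $|\mu_l|\ge\|\mu\|_1/L$. By symmetry, suppose $\mu_l>0$, and let $\omega=\min_{k:\mu_k<0}|V_k-V_l|$.

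For $0<t<\omega$, we have $F_\mu(V_l+t)-F_\mu(V_l-t)\ge\mu_l$. The squares of these two values therefore sum to at least $\mu_l^2/2$. Integrating gives $\int F_\mu^2\ge\omega\mu_l^2/2$. Moreover,
$$\omega\ge d_j\,|X^\top u|\min_{k:\mu_k<0}\frac{|X^\top(b_k-b_l)|}{\|b_k-b_l\|}.$$
At most $L$ unit vectors appear on the right, so $\mathbf E\omega\ge\kappa d_j$. This proves (13).

**Step 3: optimality at scale $d_j$.** By Step 1, $D\Psi(q)[\mu]\ge0$ and $D\widetilde\Psi(q')[\mu]\le0$. Hence, by (12),
$$\eta\|\mu\|_1\ge D\Psi(q')[\mu]-D\Psi(q)[\mu]=\mathbf E\int[h'(F_q)-h'(F_{q'})]F_\mu.$$
By (7), the bracket equals $F_{q'-q}$ times a factor in $[2\lambda/\Lambda^2,2\lambda\Lambda]$. Write $F_{q'-q}=F_\mu+F_{\mu^1-\mu}$. We have $|F_\mu|\le\|\mu\|_1/2$ and
$$\mathbf E\int|F_{\mu^1-\mu}|\le\sum_{i<j}\pi_i\,\mathbf E|V_{k_i}-V_{l_i}|\le W_{j-1}.$$
Together with (13), these bounds give
$$\eta\|\mu\|_1\ge\frac{\lambda\kappa d_j}{\Lambda^2L^2}\|\mu\|_1^2-\lambda\Lambda\|\mu\|_1W_{j-1}.$$
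Since $\pi_j\le\|\mu\|_1$,
$$W_j-W_{j-1}\le\frac{\Lambda^3L^2}{\kappa}\Big(W_{j-1}+\frac{\eta}{\lambda\Lambda}\Big).$$
Thus $W_j+\eta/(\lambda\Lambda)$ grows by a factor of at most $1+\Lambda^3L^2/\kappa$ in each of at most $L-1$ steps. ∎

**Lemma 4.** *In any inner product, let $\beta'$ be the minimum-norm point of a compact convex set $K'$, and let $\beta$ be any vector. If $z\in K'$ satisfies $\langle z,\beta\rangle\le\min_{y\in K'}\langle y,\beta\rangle+\zeta$, then*
$$\|\beta'-\beta\|\le\|z-\beta\|+\sqrt\zeta.$$

*Proof.* We have $\langle z-\beta',\beta'\rangle\ge0$ and $\langle z-\beta',\beta\rangle\le\zeta$. Subtracting gives $\|\beta'-\beta\|^2\le\langle z-\beta,\beta'-\beta\rangle+\zeta$. Apply Cauchy–Schwarz and solve the quadratic inequality. ∎

**Proof of Theorem 1.** Write $\beta=z(f)$ with $f=f_{q,B,\theta}$, chosen as in (10) if $\beta\ne0$. For $\tilde q\in\Delta^L$, let $z_{\tilde q}=z(f_{\tilde q,B',\theta})\in K_\Lambda(B')$. Lemma 1 gives
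$$\|z_q-\beta\|\le\Big(\mathbf E\max_l|X^\top(b'_l-b_l)|^2\Big)^{1/2}\le\sqrt L\,\delta. \tag{14}$$
If $\beta=0$ or $\Lambda=\infty$, then $z_q$ minimizes $\langle\cdot,\beta\rangle$ over $K_\Lambda(B')$. Lemma 4 with $\zeta=0$ settles these cases.

Otherwise, put $\widetilde\Psi=\Psi_{B',u}$. Since $\theta$ is adverse to $u$, we have $\langle z_{\tilde q},u\rangle=\widetilde\Psi(\tilde q)$. Define $V'$ and $\ell'_S$ from $B'$. The sets $\{l:V_l\le t\}$ and $\{l:V'_l\le t\}$ agree unless $t$ lies between some $V_l$ and $V'_l$. Therefore
$$\sum_S|\ell'_S-\ell_S|\le2\sum_l\mathbf E|V'_l-V_l|\le2L\delta.$$
With $\eta=\tau+L\lambda\delta$, equations (7), (11) and (12) yield
$$|\widetilde\Psi-\Psi|\le\eta,\qquad |D\widetilde\Psi[\mu]-D\Psi[\mu]|\le\eta\|\mu\|_1. \tag{15}$$

The first bound gives $\widetilde\Psi(q)\le\min\widetilde\Psi+2\eta$. Applying Lemma 4 to $z_q$,
$$\|\beta'-\beta\|\le\sqrt L\,\delta+\sqrt{2\eta\|\beta\|}. \tag{16}$$
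This settles $\Lambda=1$.

For $\Lambda>1$, let $q'$ minimize $\widetilde\Psi$, and take the decomposition of Lemma 3. By Lemma 1,
$$|f_{q',B',\theta}(x)-f(x)|\le\max_l|x^\top(b'_l-b_l)|+\Lambda\sum_j\pi_j|x^\top(b_{k_j}-b_{l_j})|. \tag{17}$$
Applying Lemma 4 to $z_{q'}$ with $\zeta=0$,
$$\|\beta'-\beta\|\le\sqrt L\,\delta+A\eta/\lambda. \tag{18}$$

Let $\phi(t)=\min\{t/\lambda,\sqrt{t\|\beta\|}\}$. Since $A\ge\sqrt2$, (16) and (18) give the bound $\sqrt L\delta+A\phi(\eta)$. The function $\phi$ is concave and vanishes at zero, so it is subadditive. Hence $\phi(\eta)\le\phi(\tau)+L\delta$, which proves (b). ∎

**Proof of Theorem 2.** Work on the event $\Sigma/2\preceq\widehat\Sigma\preceq2\Sigma$, whose probability tends to one (Vershynin, 2012). Keep $\beta,f,q,\theta,u$ from the preceding proof, and take $B'=\widehat B$. If $\beta=0$ or $\Lambda=\infty$, put $q'=q$.

Otherwise, let $\widetilde\Psi$ be (11) computed from $\widehat B$ and $\widehat{\mathbb Q}_X$, with the same $u$. Let $q'$ minimize it. The finitely many coefficients $\langle b_l,u\rangle$ and $\ell_S$ are expectations of variables with bounded variance. Replacing $\mathbb Q_X$ by $\widehat{\mathbb Q}_X$ changes them by $O_P(N^{-1/2})$. Then replacing $B$ by $\widehat B$ changes them by at most $C\delta$, as in (15). So Lemma 3 applies with $\eta=C\delta+O_P(N^{-1/2})$.

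In all cases, Lemma 1 and (17) show that $f'=f_{q',\widehat B,\theta}$ satisfies
$$\|f'-f\|_{L^2(\widehat{\mathbb Q}_X)}\le C\delta+O_P(N^{-1/2}).$$
Let $\widehat{\mathbf E}$ denote the target sample mean. The vector $z=\widehat\Sigma^{-1}\widehat{\mathbf E}[Xf']$ minimizes $z^\top\widehat\Sigma\beta$ over the empirical version of $K_\Lambda(\widehat B)$. Lemma 4, in the $\widehat\Sigma$ inner product, bounds the estimation error in the $\widehat\Sigma$ norm by
$$\|f'-f\|_{L^2(\widehat{\mathbb Q}_X)}+\big\|\widehat\Sigma^{-1/2}\widehat{\mathbf E}[X(f-X^\top\beta)]\big\|_2.$$
The vector $X(f-X^\top\beta)$ has mean zero and expected squared Euclidean norm at most $Cp$. The last term is therefore $O_P(\sqrt{p/N})$. ∎

### C Proof of Theorem 3

We use two published facts, valid under (A1) and (A2) with the standard theoretical tuning parameters. Both are also used in the supplement of Guo (2020).

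**(F1)** The Lasso satisfies $\|\widehat b_l-b_l\|_2=O_P(\sqrt{s\log p/n})$, and $\widehat\sigma_l^2/\sigma_l^2\to1$ in probability (Bickel et al., 2009).

**(F2)** For nonrandom $a$, possibly depending on $n$,
$$T_l(a)-a^\top b_l=\xi_l(a)^\top\epsilon^{(l)}+O_P(\|a\|_2\,s\log p/n),$$
where $\epsilon^{(l)}$ is the vector of second-half errors. The weights depend only on $a$ and the second-half design. With probability tending to one,
$$\|\xi_l(a)\|_2\asymp\|a\|_2/\sqrt n,\qquad \|\xi_l(a)\|_\infty\le C\|a\|_2\sqrt{\log n}/n.$$
See Cai et al. (2021). By conditioning, (F2) also applies to loadings computed from the first halves and the target sample.

#### C.1 Upper bound

Under (A2), $\Sigma/2\preceq\widehat\Sigma\preceq2\Sigma$ with probability tending to one. For centered Gaussian covariates, the constants in Theorem 1 are bounded in terms of $L$ and $\bar\Lambda$. In particular, perturbing bounded columns by $O_P(n^{-1/2})$ changes the effect by $O_P(\rho_n)$. We pass from $\beta_\Lambda(B;\Sigma)$ to (5) in three steps.

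**Step 1: replacing $\Sigma$.** Write $B=UB_0$, where $U$ has at most $L$ columns and $U^\top\Sigma U=I$. Put $S=(U^\top\widehat\Sigma U)^{1/2}$, so that $\|S-I\|_2=O_P(N^{-1/2})$.

By Proposition 2, both effects lie in the range of $U$. On that range, the reward (3) depends only on the law of $U^\top X$. Hence
$$\beta_\Lambda(B;\Sigma)=U\beta_\Lambda(B_0;I),\qquad \beta_\Lambda(B;\widehat\Sigma)=US^{-1}\beta_\Lambda(SB_0;I).$$
By Theorem 1, their difference is $O_P(\rho_n)$. For $\Lambda=\infty$, it is $O_P(N^{-1/2})$.

**Step 2: projecting the sources.** Let $P$ be the $\widehat\Sigma$-orthogonal projection onto $\mathcal V$. Apply Theorem 1 under $N(0,\widehat\Sigma)$, with base matrix $PB$ and perturbed matrix $B$. Since $\widehat b_l\in\mathcal V$, (F1) gives $\delta=O_P(\sqrt{s\log p/n})$. Proposition 2 places $\beta_\Lambda(PB;\widehat\Sigma)$ in $\mathcal V$, so $\tau=0$. Therefore
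$$\|\beta_\Lambda(B;\widehat\Sigma)-\beta_\Lambda(PB;\widehat\Sigma)\|_2=O_P\big(\sqrt{s\log p/n}\big).$$

**Step 3: estimating the projections.** We have $Pb_l=\sum_j(v_j^\top\widehat\Sigma b_l)v_j$. By (F2) and $s\log p\ll\sqrt n$, it follows that $\|\widetilde b_l-Pb_l\|_2=O_P(n^{-1/2})$. A final application of Theorem 1 proves (a). ∎

#### C.2 Lower bound

Let all covariates be $N(0,I)$, with independent $N(0,1)$ errors. Set $b_2=\dots=b_L$ and vary only $b_1$.

For each term of $\rho_n$, we construct a null law and a mixture of alternatives at total variation distance at most $\varepsilon$. Under every alternative, $[\beta_\Lambda]_1$ will differ from its null value by at least a constant times that term. Using the larger term then proves (b), for the following reasons. An estimator accurate to within half the separation would test the two hypotheses. An interval with coverage $1-\alpha$ must, under the null, contain both the null value and a separated value with probability at least $1-2\alpha-\varepsilon$.

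First let $\Lambda\le\bar\Lambda$, and put $C_1=\bar\Lambda^2+1$. For small $t>0$, define
$$a=C_1(t^2+\lambda t),\qquad b_2=e_2,\qquad b_1^\pm=(1\pm a)e_2+te_1.$$
Suppose $a\le1/C_1$. Since $1-\vartheta\ge2/C_1$ and $\vartheta\le\lambda$,
$$a\ge a(1-a)-t^2\ge\vartheta(a+t).$$
Also $\|b_1^-\|\le1$ and $\|b_1^\pm-b_2\|\le a+t$. Lemma 2 therefore gives
$$\beta_\Lambda(B^+)=e_2,\qquad \beta_\Lambda(B^-)=b_1^-. \tag{19}$$

**The second term of $\rho_n$.** Take $t=c/(\lambda\sqrt n+n^{1/4})$ with $c\le1$. Then $a\le2C_1c/\sqrt n$. The Kullback–Leibler divergence between $B^+$ and $B^-$ is $2na^2$. By Pinsker's inequality, their total variation distance is at most $\varepsilon$ for small $c$. The first coordinates in (19) differ by $t$.

**The first term of $\rho_n$.** Put $k=s-2$ and $\omega^2=k\log p/(8n)$. Let $v$ have entries $\omega/\sqrt k$ on a uniformly chosen $k$-subset of $\{3,\dots,p\}$, and zeros elsewhere. We first show that adding $v$ to a fixed $b_1$ is undetectable.

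Let $v'$ be an independent copy of $v$, and let $\mathcal H$ be the size of the overlap of their supports. For one observation, the null expectation of the product of the two likelihood ratios is
$$\mathbf E\,e^{(X^\top v)(X^\top v')}=[(1-v^\top v')^2-\omega^4]^{-1/2}\le\exp(2\omega^2\mathcal H/k+\omega^4)$$
for large $n$. The moment generating function of a hypergeometric variable is bounded by that of the corresponding binomial (Hoeffding, 1963). Hence the chi-square divergence of the mixture from the null satisfies
$$1+\chi^2\le e^{n\omega^4}\,\mathbf E\,p^{\mathcal H/4}\le\exp\Big(n\omega^4+\frac{k^2p^{1/4}}{p-2}\Big)\to1.$$
Here we used $s\log p\ll\sqrt n$ and $k^2\le p^{2/3}$. The total variation distance thus tends to zero.

Take the null $B^-$ with $t=c'\omega$, so that $[\beta_\Lambda]_1=t$. Under an alternative, put $d=b_1-b_2=-ae_2+te_1+v$. Proposition 2 gives $\beta_\Lambda=\varsigma(e_2+\gamma_1d)$. We claim that, for small $c'$,
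$$[\beta_\Lambda]_1=\varsigma\gamma_1t\le g(3/4)\,t\le\Big(1-\frac1{4\bar\Lambda}\Big)t. \tag{20}$$

Suppose the first inequality fails. Then $\varsigma>0$ and $\gamma_1>g(3/4)\ge3/4$. The proof of Proposition 2 shows that $\gamma_1\le g(q_1)$, so $q_1>3/4$. With $Z=(X^\top d)(X^\top\beta_\Lambda)$, the baseline minimizes
$$\Psi_{B,\beta_\Lambda}(q)=\langle e_2,\beta_\Lambda\rangle+[1-g(1-q_1)]\,\mathbf EZ_+-g(q_1)\,\mathbf EZ_-.$$
Since $q_1>0$, the derivative in $q_1$ is nonpositive. Thus
$$\mathbf EZ_-\ge\Big(\frac{1+\lambda q_1}{1+\lambda(1-q_1)}\Big)^2\mathbf EZ_+\ge\Big(1+\frac\lambda\Lambda\Big)\mathbf EZ_+,$$
and so $-\mathbf EZ\ge\lambda\mathbf E|Z|/(3\Lambda)$.

For Gaussian covariates, $\mathbf E|Z|\ge(2/\pi)\|d\|\|\beta_\Lambda\|\ge\varsigma\omega/\pi$, because $\|e_2+\gamma_1d\|\ge1-a\ge1/2$. Also $-\mathbf EZ=\varsigma(a-\gamma_1\|d\|^2)$. Therefore
$$a\ge\frac34\omega^2+\frac{\lambda\omega}{3\pi\bar\Lambda}.$$
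This contradicts $a=C_1(c'^2\omega^2+c'\lambda\omega)$ when $c'$ is small in terms of $\bar\Lambda$. So (20) holds, and the separation is of order $\omega$.

Finally, let $\Lambda=\infty$, where only the first term of $\rho_n$ is present. Take the null $b_1=b_2=e_1$, for which $\beta_\infty=e_1$, and the alternatives $b_1=e_1+v$. Under an alternative, either $\beta_\infty=0$ or, with $u=\beta_\infty/\|\beta_\infty\|$,
$$\|\beta_\infty\|=\langle e_1+v/2,u\rangle-\tfrac12\mathbf E|(X^\top v)(X^\top u)|\le\sqrt{1+\omega^2/4}-\omega/\pi\le1-\omega/6$$
for $\omega\le1$. The separation is again of order $\omega$. ∎

### D Proof of Theorem 4

For a matrix $H$ with columns $H_l$, write $|H|=\max_l\|H_l\|_2$.

**Lemma 5.** *Let $X\sim N(0,I)$. Suppose that $|B_0|\le C_2$, that the columns of $B_0$ are pairwise at least $c_2$ apart, and that $\|\beta_\infty(B_0)\|_2\ge c_2$. Then $\beta_\infty$ has a $C$-Lipschitz derivative on $\{|B-B_0|<c\}$. On this set,*
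$$D\beta_\infty(B)[y\mathbf 1^\top]=\mathcal J^{-1}y\quad\text{for all }y\in\mathbb R^p,$$
*where $\mathcal J=\mathcal J(B)$ is symmetric and $I\preceq\mathcal J\preceq CI$. The constants depend only on $L,c_2,C_2$.*

*Proof.* For $\beta\ne0$, define
$$G(B,\beta)=2\mathbf E\big[X\min_l(X^\top b_l)\,\mathbf 1\{X^\top\beta>0\}\big].$$
By (9) and symmetry, this is the unique minimizer of $\langle\cdot,\beta\rangle$ over $K_\infty(B)$. Hence $G(B,\cdot)$ is the gradient of the concave function $\beta\mapsto\min_{z\in K_\infty(B)}\langle z,\beta\rangle$. A nonzero $\beta_\infty(B)$ solves $\beta=G(B,\beta)$.

**Step 1: smoothness in $B$.** When the columns are distinct, the index $l(X)$ minimizing $X^\top b_l$ is almost surely unique. Dominated convergence gives
$$\partial_BG[H]=2\mathbf E\big[XX^\top H_{l(X)}\mathbf 1\{X^\top\beta>0\}\big].$$
Let $B$ and $B'$ each have columns at least $c_2/2$ apart. If their minimizing indices are $l\ne k$, then $X$ lies in the double wedge
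$$\mathcal W_{lk}=\{x:[x^\top(b_l-b_k)][x^\top(b'_l-b'_k)]\le0\}.$$
Its probability is the angle between the two differences divided by $\pi$, which is at most $C|B-B'|$.

Membership in the wedge depends only on the direction of a two-dimensional Gaussian projection. That direction is independent of the length of the projection and of the remaining coordinates. Therefore
$$\mathbf E[(X^\top y)^2\mathbf 1_{\mathcal W_{lk}}]\le2\|y\|_2^2\,\mathbf P(\mathcal W_{lk})\quad\text{for all }y.$$
By Cauchy–Schwarz, $\partial_BG$ is $C$-Lipschitz in $B$ on the set of such matrices.

**Step 2: joint smoothness.** Put $\beta_0=\beta_\infty(B_0)$ and $u_0=\beta_0/\|\beta_0\|_2$. For $\|\beta-\beta_0\|_2<c_2/4$, let $u=\beta/\|\beta\|_2$ and
$$O(\beta)=\frac{2(u+u_0)(u+u_0)^\top}{\|u+u_0\|_2^2}-I.$$
This symmetric orthogonal matrix exchanges $u$ and $u_0$. Its first two derivatives are bounded in operator norm independently of $p$. Orthogonal invariance gives
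$$G(B,\beta)=O(\beta)\,G(O(\beta)B,u_0).$$
By Step 1, $G$ has a bounded and Lipschitz derivative near $(B_0,\beta_0)$, with constants independent of $p$.

**Step 3: implicit differentiation.** By concavity and Step 2, $\mathcal J=I-\partial_\beta G$ is symmetric and satisfies $I\preceq\mathcal J\preceq CI$. Theorem 1(a) shows that $\beta_\infty(B)$ is Lipschitz and stays near $\beta_0$. The implicit function theorem now gives
$$D\beta_\infty[H]=\mathcal J^{-1}\partial_BG[H],$$
which is Lipschitz in $B$. Finally, $\partial_BG[y\mathbf 1^\top]=y$. ∎

**Proof of Theorem 4.** By Step 1 of Section C.1, replacing $\Sigma$ by $\widehat\Sigma$ changes $\beta_\infty$ by $o_P(n^{-1/2})$. With probability tending to one, Lemma 5 therefore applies at $\widehat\Sigma^{1/2}B$. By (F1), its neighborhood also contains $\widehat\Sigma^{1/2}\widehat B$.

On this event, Theorem 1(a) gives $\|a_l\|_2\le C\|w\|_2$, and Lemma 5 gives
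$$\sum_la_l=\widehat\Sigma^{1/2}\mathcal J^{-1}\widehat\Sigma^{-1/2}w.$$
Hence $\sum_l\|a_l\|_2^2\asymp\|w\|_2^2$.

The effect is positively homogeneous in $B$, so $w^\top\beta_\infty(\widehat B;\widehat\Sigma)=\sum_la_l^\top\widehat b_l$. A Taylor expansion at $\widehat B$, with Lemma 5 and (F1), yields
$$w^\top\beta_\infty(B;\widehat\Sigma)=\sum_la_l^\top b_l+O_P(\|w\|_2\,s\log p/n).$$
By (F2),
$$\sum_lT_l(a_l)-w^\top\beta_\infty=\sum_l\xi_l(a_l)^\top\epsilon^{(l)}+o_P(\|w\|_2/\sqrt n).$$

Condition on all covariates and on the first halves. The leading term is then a sum of independent centered variables. With probability tending to one, its variance is
$$\sum_l\sigma_l^2\|\xi_l(a_l)\|_2^2\asymp\|w\|_2^2/n,$$
and its largest coefficient is $O(\|w\|_2\sqrt{\log n}/n)$. Lyapunov's theorem gives asymptotic normality. Consistency of the $\widehat\sigma_l^2$ gives the stated coverage and length. ∎

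## References

Bickel, P., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.

Bühlmann, P. and Meinshausen, N. (2016). Magging: maximin aggregation for inhomogeneous large-scale data. *Proc. IEEE* 104.

Cai, T., Cai, T. T. and Guo, Z. (2021). Optimal statistical inference for individualized treatment effects in high-dimensional models. *J. R. Stat. Soc. B* 83.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Guo, Z. (2020). Statistical inference for maximin effects: identifying stable associations across multiple studies. arXiv:2011.07568.

Guo, Z., Wang, Z., Hu, Y. and Bach, F. (2025). Statistical analysis of conditional group distributionally robust optimization with cross-entropy loss. arXiv:2507.09905.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

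Ingster, Y., Tsybakov, A. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4.

Mansour, Y., Mohri, M. and Rostamizadeh, A. (2008). Domain adaptation with multiple sources. *NIPS* 21.

Meinshausen, N. and Bühlmann, P. (2015). Maximin effects in inhomogeneous large-scale data. *Ann. Statist.* 43.

Rosenbaum, P. (1987). Sensitivity analysis for certain permutation inferences in matched observational studies. *Biometrika* 74.

Rothenhäusler, D., Meinshausen, N. and Bühlmann, P. (2016). Confidence intervals for maximin effects in inhomogeneous large-scale data. In *Statistical Analysis for High-Dimensional Data*. Springer.

Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press.

Shapley, L. (1971). Cores of convex games. *Int. J. Game Theory* 1.

Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *J. Amer. Statist. Assoc.* 101.

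Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press.

Walley, P. (1991). *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall.

Wang, Z., Bühlmann, P. and Guo, Z. (2023). Distributionally robust learning for multi-source unsupervised domain adaptation. arXiv:2309.02211.

Zhan, K., Xiong, X., Guo, Z., Cai, T. and Liu, M. (2024). Domain adaptation optimized for robustness in mixture populations. arXiv:2407.20073.

Zhang, Y., Huang, M. and Imai, K. (2024). Minimax regret estimation for generalizing heterogeneous treatment effects with multisite data. arXiv:2412.11136.
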